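# Robust Gaussian Joint Source-Channel Coding over a Multiple Access Channel with Steep or Shallow Staircase Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several transmitters observe Gaussian sources with a common correlation coefficient $\rho\in[0,1)$. They share a Gaussian multiple access channel of unlimited bandwidth whose noise level they do not know. We study the least total energy that meets a staircase distortion-noise profile, and prove a closed-form lower bound for every finite staircase. The bound is tight up to an additive $o(1)$ when $\rho\to1$, the fidelity ratio at every step tends to infinity, and no distortion level other than the last is of order $1-\rho$. For a known noise level, it gives the energy-distortion function as $\rho\to1$, uniformly in the distortion. For fixed $\rho$ and increasingly steep staircases, we determine the minimum energy up to $o(1)$ in terms of one variational constant. For profiles in an explicit range of high distortions, uncoded transmission is exactly optimal.

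## I. Introduction

Battery-powered sensors often measure nearly the same quantity and report it over a shared channel of uncertain quality. Source and channel coding should then be designed together, because correlated measurements allow the transmitted signals to add coherently.

We consider unlimited bandwidth and a constraint on the energy per source symbol. One transmitter that knows the noise variance $N$ needs energy $N\log(1/D)$ to convey a unit-variance Gaussian source with distortion $D$. If $N$ is unknown, a single code must meet a profile $D\le\mathcal D(N)$ for all $N$.

Köken and Tuncel [2] introduced this problem, and their bounds for the square-law profile were improved in [3], [4]. Baniasadi [1] bounded the energy of staircase profiles and proposed the multiple access channel (MAC) as the next problem.

On the MAC, the bounds of [5] do not meet even when $N$ is known. Uncoded signals add coherently, but their fidelity grows only linearly with energy. Separately encoded digital signals give exponential growth, but no coherent gain.

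In this paper we study the profile problem for $M$ transmitters with pairwise correlation $\rho\in[0,1)$. The results are as follows.

- Theorem 2 is a closed-form lower bound for every finite staircase.
- Theorem 3 shows that it is tight up to $o(1)$ for increasingly steep staircases as $\rho\to1$, provided no level other than the last is of order $1-\rho$. Steps much coarser than $1-\rho$ receive the full beamforming gain $M$, although the sources have no common part. The formula also gives the cost of the step that reaches this scale.
- Theorem 4 gives the energy of steep staircases up to $o(1)$ for fixed $\rho$. With one transmitter, it closes the gap for the geometric staircase of [1] in the limit of large steps.
- Theorem 5 gives the exact energy of all sufficiently shallow profiles.

Outside these regimes we do not determine the minimum energy.

Section II fixes notation, and Section III reviews earlier work. Section IV contains the results and proofs. Section V concludes.

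## II. Notation and Preliminaries

Logarithms are natural. We write $\mathbf 1$ for the all-ones vector, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $T^{\circ p}$ for an entrywise power.

The source $X=(X_1,\dots,X_M)$ is i.i.d. in time with law $\mathcal N(0,C)$, where
$$C=\sigma I+\rho\mathbf 1\mathbf 1^T,\qquad \sigma=1-\rho .$$
For $M=1$ we take $\rho=0$. Transmitter $j$ sends $f_j(X_j^n)\in\mathbb R^m$, with $m$ arbitrary. At channel quality $Q=1/N$, the receiver knows $Q$ and observes
$$Y_Q=U+W,\qquad U=\sum_j f_j(X_j^n),\qquad W\sim\mathcal N(0,NI_m).$$
The energy of the code is $\frac1n\sum_j\mathbb E\|f_j(X_j^n)\|^2$. Its distortion is $\max_j\frac1n\operatorname{mmse}(X_j^n|Y_Q)$.

**Definition 1.** A pair $(\mathcal D,E)$ is *achievable* if, for each $\epsilon>0$, some code has energy at most $E+\epsilon$ and distortion at most $\mathcal D(N)+\epsilon$ for all $N$. The infimum of such $E$ is $E_{\min}(\mathcal D)$.

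Time sharing over relabelings of the transmitters equalizes their energies, rates and distortions. We use this freely.

A *staircase* has qualities $Q_1<\dots<Q_K$ and levels $1>D_1>\dots>D_K>0$. It requires distortion at most $D_k$ whenever $Q\ge Q_k$. Put $N_k=1/Q_k$.

The mean $\bar X=\frac1M\sum_jX_j$ has variance $u_0=\rho+u_*$, where $u_*=\sigma/M$. Define
$$u(D)=\max(D,\sigma)-\tfrac{M-1}{M}\sigma ,$$
$$R(D)=\log\frac{u_0}{u(D)}+M\log^+\frac{\sigma}{D},\qquad B(D)=\frac{u_*}{u(D)}-\frac{u_*}{u_0}+M\log^+\frac{\sigma}{D}.$$
By reverse water-filling, $R(D)/2$ is the rate-distortion function of $X$ under average distortion.

For a matrix $S\succeq0$, let $V_S$ be the observation of $S^{1/2}X$ in independent standard Gaussian noise at each of the $n$ times. Set
$$J(S,Q)=\tfrac2n I(X^n;V_S,Y_Q),\qquad J(Q)=J(0,Q).$$
Then $J(S,0)=\log\det(I+SC)$. The estimate $\mathbb E[X|V_S]$ has covariance $T(S)=C-(C^{-1}+S)^{-1}$, which ranges over $\mathcal T=\{0\preceq T\prec C\}$. Let
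$$g(T)=\sup_{S\succeq0}\{J(S,0)-\langle S,C-T\rangle\}=-\log\det(I-C^{-1}T)-\operatorname{tr}(C^{-1}T).$$
The supremum is attained when $T(S)=T$, and $g\to\infty$ as $C-T$ becomes singular.

Write $\chi(z)=z-1-\log z$ and $v(T)=\mathbf 1^T(C-T)\mathbf 1/M^2$. For $0<u\le u_0$, put $T_u=(u_0-u)\mathbf 1\mathbf 1^T$, so that $v(T_u)=u$. Then
$$g(T)\ge\chi\big(v(T)/u_0\big),\qquad g(T_u)=\chi(u/u_0).\tag{1}$$
The inequality follows by restricting $S$ to multiples of $\mathbf 1\mathbf 1^T$.

A *kernel* is a sequence $\Gamma=(\Gamma_p)_{p\ge1}$ of positive semidefinite $M\times M$ matrices with $|\Gamma|:=\sum_p\operatorname{tr}\Gamma_p<\infty$. We put
$$\xi_\Gamma(T)=\sum_p\langle\Gamma_p,T^{\circ p}\rangle,\qquad \psi_\Gamma(T)=\xi_\Gamma(C)-\xi_\Gamma(T).$$
Both are nonnegative on $\mathcal T$ by the Schur product theorem.

## III. Previous Work

### A. One Transmitter

The lower bounds in [1], [2] rest on the broadcast converses of [6], [7], which introduce noisy copies of the source as auxiliary variables. Together with layered digital coding they give the following result.

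**Theorem 1 ([1]).** For $M=1$ and the infinite staircase $Q_k=\gamma^k$, $D_k=\lambda^{-k}$ with $\gamma,\lambda>1$,
$$\frac{\log(\lambda/4)}{\gamma-1}\le E_{\min}\le\frac{\log\lambda}{\gamma-1}.$$

### B. Correlated Sources over the MAC

With known noise and one channel use per source symbol, uncoded transmission is optimal for a symmetric bivariate source at low power [8] and for a symmetric sensor network [9]. Jain et al. [5] treated two transmitters with unlimited bandwidth.

Our converse uses two ideas from this literature: conditioning on a variable that makes the sources independent [10], [11], and a spectral expansion of the encoders [12]. Our codes send products of source symbols, an idea that goes back to Sourlas [13]. They also send quantization errors uncoded, as in [3], [14].

### C. Two Results on Mutual Information

**Lemma 1 ([15]).** If $A$ has a finite second moment and $Z$ is an independent standard Gaussian vector, then $\Sigma\mapsto I(A;\Sigma^{1/2}A+Z)$ is concave on the positive semidefinite matrices.

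The case of bounded $A$ implies the general case, since this information is continuous under $L^2$ convergence of $A$ [16]. In particular, $J(S,Q)$ is jointly concave.

The next lemma is [17, Theorem 1.1] for i.i.d. bounded rows, written in terms of mutual information.

**Lemma 2 (Chen, Mourrat and Xia).** Let $\phi_1,\dots,\phi_n$ be i.i.d. bounded vectors with second-moment matrix $\tilde C$, and let $j(S)=2I(\phi_1;S^{1/2}\phi_1+Z)$. Fix an integer $P$ and a matrix $H$, and put $\zeta(T)=\langle H^TH,T^{\otimes P}\rangle$. Let $Y$ consist of all the vectors $n^{-(P-1)/2}H(\phi_{i_1}\otimes\dots\otimes\phi_{i_P})$, observed in white Gaussian noise of variance $1/Q$. Then
$$\lim_{n\to\infty}\tfrac2nI(\phi^n;Y)=\inf_{T\succeq0}\sup_{S\succeq0}\big\{j(S)-\langle S,\tilde C-T\rangle+Q[\zeta(\tilde C)-\zeta(T)]\big\}.$$

## IV. Analysis for Staircase Profiles

Let $\ell$ be the first index with $D_\ell<\sigma$, and let $\ell=K$ if there is none. Put
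$$(R_k,\nu_k)=\begin{cases}(\log(u_0/D_k),\,1),&k<\ell,\\ (R(D_k),\,M),&k\ge\ell,\end{cases}$$
$$\Delta_1=R_1,\qquad \Delta_k=R_k-R_{k-1}-\nu_{k-1}\log\frac{Q_k}{Q_{k-1}}\quad(k\ge2).$$
One can read $\Delta_k$ as the new information needed at step $k$, less what the earlier layers supply when the channel improves. Define
$$\mathcal E=\frac1M\sum_{k\le\ell}N_k\Delta_k+\frac{M-1}{M}N_\ell B(D_\ell)+\sum_{k>\ell}N_k\Delta_k .\tag{2}$$

### A. Lower Bound for $E_{\min}(\mathcal D)$

**Theorem 2.** For every $M$, every $\rho\in[0,1)$ and every finite staircase, $E_{\min}\ge\mathcal E$.

The proof uses two lemmas.

**Lemma 3.** Every code of energy $E$ has a kernel with $|\Gamma|\le E$ and $\frac1n\operatorname{mmse}(U|V_S)=\psi_\Gamma(T(S))$. Moreover, for all $S\succeq0$, $Q>0$ and $T\in\mathcal T$,
$$J(S,Q)\le g(T)+\langle S,C-T\rangle+Q\psi_\Gamma(T).\tag{3}$$

*Proof.* Let $f_{j,p}$ be the degree-$p$ part of the Hermite expansion of $f_j$. Let $n\Gamma_p$ be the Gram matrix of $f_{1,p},\dots,f_{M,p}$ in $L^2$ of the standard Gaussian measure. Then $|\Gamma|\le E$.

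If $A,A'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then
$$\mathbb E\langle f_i(A),f_j(A')\rangle=\sum_{p\ge0}t^p\langle f_{i,p},f_{j,p}\rangle_{L^2}.$$
Let $X'^n$ be a conditionally independent copy of $X^n$ given $V_S$. The cross-covariance of $X$ and $X'$ is $T(S)$. Hence
$$\operatorname{mmse}(U|V_S)=\mathbb E\|U\|^2-\mathbb E\langle U(X^n),U(X'^n)\rangle=n\psi_\Gamma(T(S)).$$

Choose $S_0$ with $T(S_0)=T$, and put $S_\theta=(1-\theta)S_0+\theta S$. Concavity, the chain rule and the bound $I(U;Y_Q|V)\le\frac Q2\operatorname{mmse}(U|V)$ give
$$(1-\theta)J(S_0,0)+\theta J(S,Q)\le J(S_\theta,\theta Q)\le J(S_\theta,0)+\theta Q\psi_\Gamma(T(S_\theta)).$$
Subtract $(1-\theta)J(S_0,0)$, divide by $\theta$, and let $\theta\to0$. The gradient of $J(\cdot,0)$ at $S_0$ is $C-T$, so (3) follows. ∎

**Lemma 4.** If a code meets the staircase, then for every $k$,
$$N_kJ(Q_k)\ge N_kR_k+\sum_{i>k}N_i\Delta_i .\tag{4}$$

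*Proof.* For $k=K$ this is the rate-distortion bound. Let $k<K$ and $\theta=Q_k/Q_{k+1}$. Take
$$S=\frac{\mathbf 1\mathbf 1^T}{M^2\theta D_k}\ \text{ if }k<\ell,\qquad S=\frac{I}{\theta D_k}\ \text{ if }k\ge\ell .$$
Thus $V_S$ observes either $\bar X$ or all of $X$. In the second case $D_k<\sigma$, so $R_k=\log\det C-M\log D_k$. In both cases
$$J(S,0)\ge R_k+\nu_k\log(1/\theta).$$

Each of the $\nu_k$ observed components has mean square error at most $D_k$ given $Y_{Q_k}$. The Gaussian maximum-entropy bound therefore gives
$$J((1-\theta)S,Q_k)\le J(Q_k)+\nu_k\log\Big(1+\frac{1-\theta}{\theta}\Big)=J(Q_k)+\nu_k\log\frac1\theta .$$
By concavity, the left side is at least $(1-\theta)J(S,0)+\theta J(Q_{k+1})$. Combining these inequalities and multiplying by $N_k$ yields
$$N_k[J(Q_k)-R_k]\ge N_{k+1}[J(Q_{k+1})-R_{k+1}]+N_{k+1}\Delta_{k+1}.$$
Backward induction completes the proof. ∎

*Proof of Theorem 2.* The expression $\mathcal E$ is right-continuous in the levels, so we may ignore the slack in Definition 1. Take a code of energy $E$ that meets the staircase, and put $\varphi(u)=\psi_\Gamma(T_u)$. This function is nonnegative. It is also concave, since it is a constant minus $\sum_p(\mathbf 1^T\Gamma_p\mathbf 1)(u_0-u)^p$.

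We have $T_{u_0}=0$ and $T_{u_*}=\rho\mathbf 1\mathbf 1^T$. Therefore
$$\frac1M\varphi(u_0)+\frac{M-1}{M}\varphi(u_*)=\sum_p\Big\langle\Gamma_p,\,(1-\rho^p)I+\frac{\rho^p}{M}\mathbf 1\mathbf 1^T\Big\rangle\le|\Gamma|\le E,\tag{5}$$
because each matrix paired with $\Gamma_p$ is at most $I$.

By (1), (3) and (4), for all $u\in(0,u_0]$ and all $k$,
$$\varphi(u)\ge N_k\big[R_k-\chi(u/u_0)\big]+\sum_{i>k}N_i\Delta_i .\tag{6}$$
Taking $u=u_0$ and $k=1$ gives $\varphi(u_0)\ge\sum_kN_k\Delta_k$. We claim that also
$$\varphi(u_*)\ge N_\ell B(D_\ell)+\sum_{k>\ell}N_k\Delta_k .$$
If $D_\ell<\sigma$, this is (6) with $u=u_*$ and $k=\ell$. Otherwise $\ell=K$ and $u=u(D_K)\ge u_*$. Concavity, nonnegativity and (6) then give
$$\varphi(u_*)\ge\frac{u_*}{u}\varphi(u)\ge N_K\frac{u_*}{u}\Big(1-\frac u{u_0}\Big)=N_KB(D_K).$$
Substituting the two bounds in (5) proves the theorem. ∎

### B. Upper Bound for $E_{\min}(\mathcal D)$: Strongly Correlated Sources

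**Theorem 3.** Fix $M\ge2$, $K$ and $Q_1,\dots,Q_K$. Consider a sequence of problems in which

1. $\rho\to1$;
2. $D_1\to0$, and $D_k/D_{k-1}\to0$ for $2\le k\le K$;
3. for each $k<K$, the ratio $D_k/(1-\rho)$ tends to $0$ or to $\infty$.

Then $E_{\min}-\mathcal E\to0$.

The code has coherent layers, built from polynomials of high degree, followed by private layers. We first show that polynomial codes attain (3).

**Lemma 5.** Let $\Gamma$ be a kernel with finitely many nonzero terms, and let $T_k$ minimize $\Lambda_k=g+Q_k\psi_\Gamma$ on $\mathcal T$. For every $\epsilon>0$ there is a code with Lipschitz encoders and energy at most $|\Gamma|+\epsilon$ such that, for all $k\le K$,
$$J(Q_k)\ge\Lambda_k(T_k)-\epsilon,\qquad \tfrac1n\operatorname{mmse}(\bar X^n|Y_{Q_k})\le v(T_k)+\epsilon .$$

*Proof.* Let $\phi$ clip each coordinate to $[-b,b]$, and put $C_b=\mathbb E\phi(X)\phi(X)^T$. Write $\Gamma_p$ as the Gram matrix of vectors $h_{p,1},\dots,h_{p,M}$. For each $p$ and each tuple of times $(i_1,\dots,i_p)$, transmitter $j$ sends
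$$n^{-(p-1)/2}\,\phi(X_{j,i_1})\cdots\phi(X_{j,i_p})\,h_{p,j}$$
on channel uses shared by all transmitters. Then
$$\langle U(x),U(x')\rangle=n\,\xi_\Gamma\Big(\frac1n\sum_i\phi(x_i)\phi(x_i')^T\Big),\tag{7}$$
where $x_i\in\mathbb R^M$ is the source vector at time $i$.

Let $n\to\infty$ and then $b\to\infty$. By the law of large numbers, the energy tends to $|\Gamma|$. By (7) and the conditional-copy identity in Lemma 3, $\frac1n\operatorname{mmse}(U|V_S)\to\psi_\Gamma(T(S))$. Thus (3) gives
$$J(S,Q_k)\le\Lambda_k(T_k)+\langle S,C-T_k\rangle+o(1).\tag{8}$$

For a lower bound, append the constant $1$ to $\phi(X)$ and use it to pad all products to the largest degree $P$. This preserves the inner products (7) and gives the model of Lemma 2. The supremum there is infinite unless the augmented matrix satisfies $\tilde T\preceq\operatorname{diag}(1,C_b)$. In that case its source block $T$ satisfies
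$$\zeta(\tilde T)=\sum_p\tilde T_{00}^{P-p}\langle\Gamma_p,T^{\circ p}\rangle\le\xi_\Gamma(T).$$
Restricting $S$ to the source block, and writing $j_b$ for the function $j$ of $\phi(X)$, we get
$$\lim_nJ(Q)\ge\inf_{0\preceq T\preceq C_b}\sup_{S\succeq0}\big\{j_b(S)-\langle S,C_b-T\rangle+Q[\xi_\Gamma(C_b)-\xi_\Gamma(T)]\big\}.$$
As $b\to\infty$, we have $C_b\to C$ and $j_b(S)\to\log\det(I+SC)$. Take a convergent subsequence of near-minimizers, pass to the limit for each fixed $S$, and then take the supremum over $S$. This gives
$$J(Q_k)\ge\Lambda_k(T_k)-o(1).\tag{9}$$

Finally, let $S=\delta\mathbf 1\mathbf 1^T/M^2$ with $\delta>0$ fixed. The I-MMSE relation [18], concavity, (8) and (9) give
$$\tfrac\delta n\operatorname{mmse}(\bar X^n|V_S,Y_{Q_k})\le J(S,Q_k)-J(Q_k)\le\delta\,v(T_k)+o(1).$$
The transmitters can supply $V_S$ at every $Q\ge Q_1$ by sending $\sqrt{\delta N_1}\,X_j^n/M$ on further shared channel uses. This costs $\delta N_1/M$, which is arbitrarily small. ∎

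**Lemma 6 (coherent layers).** Fix $M,\ell$ and $Q_1,\dots,Q_\ell$. Let $\sigma\to0$, $u_1\to0$ and $u_k/u_{k-1}\to0$ for $2\le k\le\ell$, with $u_\ell\ge u_*$. Then distortion $u_k+\frac{M-1}M\sigma$ can be achieved at every $Q_k$, $k\le\ell$, with energy at most
$$\frac1M\Big[N_1\log\frac1{u_1}+\sum_{k=2}^\ell N_k\log\frac{u_{k-1}Q_{k-1}}{u_kQ_k}\Big]+\frac{M-1}{M}N_\ell\frac{u_*}{u_\ell}+o(1).\tag{10}$$

*Proof.* An estimate of $\bar X$ with error $u_k$, used for every source, has average distortion $u_k+\frac{M-1}M\sigma$. By Lemma 5, it suffices to find a kernel of the stated energy whose minimizers satisfy $v(T_k)<u_k$.

*The kernel.* Fix $\epsilon>0$ and set
$$A_k=\frac{(1+\epsilon)N_k}{u_k},\qquad e_1=N_1[\log(Q_1A_1)+\epsilon],\qquad e_k=N_k\Big[\log\frac{A_k}{A_{k-1}}+\epsilon\Big]\quad(k\ge2).$$
Let $p_k=\lceil A_k/e_k\rceil$. Then $e_k\to\infty$, $p_k\to\infty$ and $p_ke_k\sim A_k$. Since $u_k\ge\sigma/M$, we also have $\sigma=O(1/A_k)$ and $p_k\sigma=O(1/e_k)$.

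Put $\mu_p(T)=M^{-2}\sum_{i,j}T_{ij}^p$. Let $c_k=e_k/\mu_{p_k}(C)$ and $\Gamma_{p_k}=c_k\mathbf 1\mathbf 1^T/M^2$, with all other terms zero. Since $\mu_p(C)\ge1-\frac{M-1}Mp\sigma$,
$$e_k\le c_k\le e_k+\tfrac{M-1}M\sigma A_k+o(1).$$
Also $\sigma A_k\to0$ for $k<\ell$. Hence $|\Gamma|=\sum_kc_k/M$ is at most (10) plus $O(\epsilon)$.

*Two estimates.* Layer $k$ contributes $\psi_k(T)=e_k-c_k\mu_{p_k}(T)\in[0,e_k]$ to $\psi_\Gamma$. Write $v=v(T)$. We have $0\preceq C-T\preceq C$ and $\operatorname{Var}(X_i-\bar X)\le\sigma$. The triangle inequality for the seminorm defined by $C-T$ therefore gives
$$v/2-\sigma\le(C-T)_{ii}\le2v+2\sigma .$$
The left inequality implies $|T_{ij}|\le\max_iT_{ii}\le1+\sigma-v/2$. Since $c_ke^{p_k\sigma}=e_k+O(1)$, it follows that
$$\psi_k(T)\ge e_k-(e_k+O(1))\,e^{-p_kv/2}.\tag{11}$$
If $v=O(1/A_k)$, the right inequality shows that all $1-T_{ij}$ are $O(1/A_k)$. So are all $1-C_{ij}$. Expanding the powers to first order gives
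$$\psi_k(T)=c_k\big[p_kv+O(e_k^{-2})\big]=A_kv+o(1)\qquad\text{if }v=O(1/A_k).\tag{12}$$

*The minimizers.* Fix $k\le\ell$ and $Q=Q_k$. Define
$$w_0=Q\sum_le_l,\qquad w_i=\log(QA_i)+Q\sum_{l>i}e_l\quad(1\le i\le\ell).$$
Evaluate $\Lambda_k$ at $T_u$ with $u=1/(QA_i)$. Use (1) with $u_0\to1$, use (12) for $l\le i$, and use $\psi_l\le e_l$ for $l>i$. This gives
$$\Lambda_k(T_k)\le w_i+o(1)\qquad(1\le i\le\ell).\tag{13}$$

Now put $v=v(T_k)$. Let $i$ be the largest index with $p_iv\le\sqrt{e_i}$, or $i=0$ if there is none. We may pass to a subsequence on which $i$ is constant. By (11), $\psi_l(T_k)=e_l-o(1)$ for $l>i$. If $i=0$, this gives $\Lambda_k(T_k)\ge w_0-o(1)$.

If $i\ge1$, put $z=QA_iv$. By (1),
$$\Lambda_k(T_k)-w_i\ge Q\psi_i(T_k)-1-\log z-o(1).$$
Here $z=O(e_i^{3/2})$, and (11) gives $Q\psi_i(T_k)\ge c\min(z,e_i)-O(1)$ for a constant $c>0$. Thus (13) forces $z$ to be bounded. Now (12) applies and yields
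$$\Lambda_k(T_k)\ge w_i+\chi(z)-o(1).$$
Another use of (13) shows that $z\to1$.

In either case $\Lambda_k(T_k)\ge w_i-o(1)$. Since $Q\ge Q_l$ for $l\le k$, the choice of $e_l$ gives $w_{l-1}\ge w_l+\epsilon$ for these $l$. For $l=1$ this uses that $Qe_1-\log(QA_1)$ increases with $Q$ once $Qe_1>1$. So $i<k$ would contradict (13). Hence $i\ge k$, and eventually
$$v\le\frac{1+o(1)}{Q_kA_k}<u_k .$$
Letting $\epsilon\to0$ finishes the proof. ∎

In a private layer, a digital index selects the time slot in which an analog signal is sent. The same energy then serves both purposes.

**Lemma 7 (private layer).** For every $\epsilon\in(0,1)$ there is an $r_0$ with the following property. Suppose a code has distortion at most $D'\le1$ at quality $Q$, and let $D\le D'/r_0$ and $Q'\ge Q$. Then additional energy $M[\log(D'/D)+\epsilon]/Q$ achieves distortion $D$ at $Q$ and $(1+\epsilon)DQ/Q'$ at $Q'$. The distortion does not increase at any quality.

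*Proof.* Put $x=\log(D'/D)+\epsilon$ and $\beta=1/(D(1+x))$. For large $r_0$, both $x$ and $\beta D'$ are large. Repeat the given code so that its blocklength $n$ is large. Quantize each $X_j^n$ to an index $q_j$, with mean square error $d<1/\beta$ and $\frac2nH(q_j)\le\log\beta+\epsilon/2$.

Draw $X_j^*$ from the law of $X_j^n$ given $q_j$, independently of everything else. It is standard Gaussian, and its mean square distance from $X_j^n$ is at most $2/\beta$. So $Y_Q$ estimates it with root mean square error at most $\sqrt{D'}+\sqrt{2/\beta}$. Data processing gives $I(q_j;Y_Q)\ge I(X_j^*;Y_Q)$. The rate-distortion bound then gives
$$\tfrac2nH(q_j|Y_Q)\le\log\beta+\tfrac\epsilon2+2\log\big(\sqrt{D'}+\sqrt{2/\beta}\big).\tag{14}$$
Since $\log(\beta D')=x-\log(1+x)-\epsilon$, the right side is less than $x-\log(1+x)$ for large $r_0$. Choose $a$ strictly between these two numbers.

Take many independent blocks, of total length $n'$. Bin the indices into $\lceil e^{n'a/2}\rceil$ Slepian-Wolf bins [19], with the old channel output as side information. Give each transmitter one new slot of $n'$ channel uses per bin. It sends its quantization error, scaled by $\sqrt{x/(Qd)}$, in the slot of its bin and is silent elsewhere. This costs $x/Q$ per transmitter.

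The received energy in the occupied slot, divided by $n'/Q$, tends to $1+x$ in probability. For $0<x'<x$, an empty slot exceeds $1+x'$ with probability at most $\exp(-\frac{n'}2[x'-\log(1+x')])$. Take $x'$ close to $x$. A union bound shows that the receiver finds the slot, and hence the indices, with probability tending to one. A better receiver can do the same by adding noise.

At quality $Q''\ge Q$, linear estimation of the quantization error now gives distortion
$$\frac{d}{1+xQ''/Q}<\frac{D(1+x)}{1+xQ''/Q}.$$
Projecting the final estimate onto the ball of radius $2\sqrt{n'}$ makes the contribution of decoding errors vanish. Taking $Q''=Q$ and $Q''=Q'$, with $x\ge1/\epsilon$, proves the claim. ∎

*Proof of Theorem 3.* By Theorem 2, only the upper bound is needed. We may pass to a subsequence on which $\ell$ is constant. Put $u_k=u(D_k)$ for $k\le\ell$. For $k<\ell$, condition 3 gives $D_k/\sigma\to\infty$. Hence $u_k\sim D_k$ and $R_k=\log(1/u_k)+o(1)$ for these $k$. Conditions 1–3 also give $u_1\to0$ and $u_k/u_{k-1}\to0$.

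Lemma 6 therefore achieves distortion $\max(D_k,\sigma)$ at each $Q_k$, $k\le\ell$. Comparing (10) with (2), its energy is at most
$$\mathcal E-MN_\ell\log^+\frac\sigma{D_\ell}-\sum_{k>\ell}N_k\Delta_k+o(1).$$

If $\ell<K$, then $D_\ell/\sigma\to0$. Apply Lemma 7 at $Q_\ell$ with $D'=\sigma$. Then apply it at each later $Q_k$ with $D'=(1+\epsilon)D_{k-1}Q_{k-1}/Q_k$. These layers cost at most
$$MN_\ell\log\frac{\sigma}{D_\ell}+\sum_{k>\ell}N_k\Delta_k+2M\epsilon\sum_kN_k .$$

If $\ell=K$, another layer is needed only when $D_K<\sigma$. Use Wyner-Ziv coding [20] on blocks, with $Y_{Q_K}$ as side information and an additive Gaussian test channel of noise variance $(1/D_K-1/\sigma)^{-1}$. The maximum-entropy bound gives rate at most $\frac12\log(\sigma/D_K)$, and linear estimation gives distortion at most $D_K$. Digital transmission costs $2N_K$ per nat, so the added energy is arbitrarily close to $MN_K\log(\sigma/D_K)$.

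In both cases $E_{\min}\le\mathcal E+O(\epsilon)+o(1)$. ∎

A single step is the problem with known noise. Write $E_{\min}(D)$ for its minimum energy at a fixed noise variance $N$.

**Corollary 1.** For all $M\ge2$, $\rho\in[0,1)$ and $D\in(0,1)$,
$$E_{\min}(D)\ge\frac NM\big[R(D)+(M-1)B(D)\big].$$
For fixed $M$, the difference between the two sides tends to zero as $\rho\to1$, uniformly in $D$.

*Proof.* The inequality is Theorem 2, and sequences with $D\to0$ are covered by Theorem 3. It remains to treat $D\to D_\infty>0$, where the right side tends to $\frac NM\log(1/D_\infty)$.

Fix a single-user code $f$ with energy at most $N\log(1/D_\infty)+\epsilon$, a bounded decoder, and distortion below $D_\infty$. Let transmitter $j$ send $f(X_j^n)/M$. The total energy is $1/M$ times that of $f$. As $\rho\to1$, both $U-f(X_1^n)$ and $X_j^n-X_1^n$ tend to zero in $L^2$. Every distortion therefore tends to that of the single-user code. ∎

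For $M=2$, the expression in Corollary 1 is also the energy of the linear scheme with noiseless feedback in [5]. Our codes use no feedback.

### C. Fixed Correlation

Define
$$G=\sup_\Gamma\Big\{\min_{T\in\mathcal T}\big[g(T)+\psi_\Gamma(T)\big]-|\Gamma|\Big\},$$
where $\Gamma$ ranges over kernels with finitely many nonzero terms. The constant $G$ depends only on $M$ and $\rho$. The zero kernel, together with (1) and (5), gives
$$0\le G\le\tfrac{M-1}M\,\chi(u_*/u_0).\tag{15}$$

**Theorem 4.** Fix $M$ and $\rho\in[0,1)$. Every finite staircase with $D_1<1-\rho$ satisfies
$$E_{\min}\ge\sum_kN_k\Delta_k-N_1G .$$
For every $\epsilon>0$ there is an $r=r(M,\rho,\epsilon)$ such that, if $D_1\le1/r$ and $D_kQ_k\le D_{k-1}Q_{k-1}/r$ for all $k\ge2$, then
$$E_{\min}\le\sum_kN_k\Delta_k-N_1G+\epsilon\sum_kN_k .$$

*Proof of the lower bound.* Let $\Gamma$ be the kernel of a code of energy $E$. Truncating it at degree $P$ changes $\psi_\Gamma$ by at most $M\sum_{p>P}\operatorname{tr}\Gamma_p$, uniformly in $T$. Apply the definition of $G$ to the truncations of $Q_1\Gamma$. With (3), this gives $J(Q_1)\le Q_1E+G$. Now use (4) with $k=1$.

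*Proof of the upper bound.* Lemma 5 at quality $1$, followed by scaling, gives a Lipschitz code with energy $N_1E_0$ and $J(Q_1)=J_0\ge E_0+G-\epsilon$. The numbers $E_0,J_0$ and the Lipschitz constant $L$ of $\sqrt{Q_1}\,U$ depend only on $M,\rho,\epsilon$. Repeating the code does not change them.

Quantize as in Lemma 7, and put $q=(q_1,\dots,q_M)$. As $\beta\to\infty$, the indices $q_1,\dots,q_{j-1}$ estimate $X_j^n$ with error at most $\operatorname{Var}(X_j|X_1,\dots,X_{j-1})+o(1)$. The product of these variances is $\det C$. The argument for (14), with the earlier indices as side information, therefore gives
$$\tfrac2nH(q)\le M\log\beta+\log\det C+M\epsilon/2+o(1).$$
Also $\frac2nI(X^n;Y_{Q_1}|q)\le ML^2/\beta$, so $\frac2nI(q;Y_{Q_1})\ge J_0-o(1)$. Define $D'$ by $M\log D'=\log\det C-J_0$. Then
$$\tfrac2{Mn}H(q|Y_{Q_1})\le\log(\beta D')+\epsilon/2+o(1).$$

Use joint Slepian-Wolf decoding, with rates equalized by time sharing. The last bound replaces (14), and the rest of the proof of Lemma 7 is unchanged. For small $D_1$, the first step thus costs at most
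$$N_1E_0+MN_1[\log(D'/D_1)+\epsilon]\le N_1[\Delta_1-G+(M+1)\epsilon].$$
As in Theorem 3, each later step costs at most $N_k(\Delta_k+2M\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

**Corollary 2.** Fix $M$, $\rho\in[0,1)$ and $\gamma>1$. For the infinite staircase $Q_k=\gamma^k$, $D_k=\lambda^{-k}$, as $\lambda\to\infty$,
$$E_{\min}=\frac{M}{\gamma-1}\Big[\log\lambda-\frac{\log\gamma}\gamma\Big]+\frac{\log\det C-G}{\gamma}+o(1).$$
Without the $o(1)$, the right side is a lower bound for every $\lambda>1/(1-\rho)$.

*Proof.* Since $D_k\to0$, Definition 1 makes $E_{\min}$ the supremum of the minimum energies of the finite truncations. The number $r$ in Theorem 4 does not depend on $K$, and $\sum_kN_k<\infty$. Sum the geometric series. ∎

For $M=1$ we have $G=0$ and $\det C=1$. Since $(\log\gamma)/\gamma\le1/e<\log4$, Corollary 2 improves the lower bound of Theorem 1 for all parameters. It also shows that neither bound of Theorem 1 has the correct constant term as $\lambda\to\infty$.

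### D. Shallow Profiles

**Theorem 5.** Let $\mathcal D$ be any profile such that, for every $N$, the number $t=1-\mathcal D(N)$ satisfies
$$0\le t\le\rho,\qquad t(1-t)\le\tfrac{M-1}M\rho(1-\rho).$$
Then uncoded transmission is optimal, and
$$E_{\min}(\mathcal D)=\sup_N\frac NM\Big[\frac1{u(\mathcal D(N))}-\frac1{u_0}\Big].$$

*Proof.* For the lower bound, fix $N$ and put $u=u(\mathcal D(N))=u_0-t$. Since $t\le\rho$, the largest eigenvalue of $C^{\circ p}-T_u^{\circ p}$ is $1+(M-1)\rho^p-Mt^p$. The hypotheses give
$$Mt(1-t)\sum_{i=0}^{p-2}t^i\le(M-1)\rho(1-\rho)\sum_{i=0}^{p-2}\rho^i ,$$
so this eigenvalue is largest at $p=1$, where it equals $Mu$. Hence $\psi_\Gamma(T_u)\le MuE$ for every code of energy $E$. On the other hand, (1), (3) and the rate-distortion bound give $\psi_\Gamma(T_u)\ge N(1-u/u_0)$, up to a term that vanishes with the slack in Definition 1. This proves the lower bound.

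For the upper bound, let every transmitter send $\sqrt{E/M}\,X_j^n$ on the same channel uses. At each quality $Q$, the receiver estimates $\bar X$ with error $(1/u_0+MEQ)^{-1}$ and uses this estimate for every source. This meets the profile at the stated energy. ∎

## V. Conclusions and Future Work

We gave a closed-form lower bound on the energy of staircase profiles for equicorrelated Gaussian sources over a Gaussian MAC. For steep staircases, we determined the minimum energy up to $o(1)$ in two cases: fixed correlation, and correlation tending to one with no non-final level of order $1-\rho$. For sufficiently shallow profiles, we determined it exactly.

Staircases with moderate steps remain open, as does a non-final level of order $1-\rho$. It would also be useful to evaluate $G$ in closed form and to find out how much bandwidth is needed to approach these energies.
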